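# An Entropy Approach to Laplace Type Estimation with Many Parameters and Many Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov and Hong (2003) proved that quasi-posteriors are asymptotically normal in the total variation of moments norm when the parameter dimension $d$ is fixed. This paper proves a theorem for arbitrary $d$ that contains theirs. It gives normality of the marginals in all but a vanishing fraction of directions, without smoothness or concavity of the criterion. For GMM with $r$ possibly discontinuous moment functions, the relative entropy between the quasi-posterior and its normal approximation is of order at most $r\sqrt{d/n}+r^2/n$. Quasi-posterior intervals are therefore valid for almost all coefficients when $r^2=o(dn)$, which is $d=o(n)$ under exact identification. This growth condition and the resulting rate are both sharp. Applications include censored and instrumental quantile regression.

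## 1 Introduction

Many econometric models combine a badly behaved criterion function with a long parameter vector. Examples are (1) censored quantile regression with many covariates, (2) instrumental quantile regression with many controls and instruments, and (3) nonlinear GMM with many moment conditions. For such nonconvex criteria, Chernozhukov and Hong (2003), henceforth CH, proposed the Laplace type estimators (LTEs), which are means and quantiles of a quasi-posterior distribution. Their Theorem 1 establishes asymptotic normality of this distribution for fixed $d$. The extensions to GMM known to us require $d^3/n\to0$ or more.

This paper develops a theory that reaches $d=o(n)$. There are three main results.

First, in any dimension, conditions weaker than those of CH imply that the relative entropy $D_n$ between the quasi-posterior and its normal approximation is $o_p(d)$. For fixed $d$ this yields their theorem. For growing $d$ it yields normality of every linear functional orthogonal to a nonrandom subspace of dimension $o(d)$.

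Second, for GMM with $r$ moments,
$$E D_n\le C\big(r\sqrt{d/n}+r^2/n\big).$$
The conditions concern only the means, covariances and tails of the moment functions. No Donsker or stochastic equicontinuity condition is imposed. Typical blocks of $k$ coefficients are then asymptotically normal if $k^2r^2=o(dn)$. This covers single coefficients when $r^2=o(dn)$, and the whole vector when $r^2d=o(n)$.

Third, the bound is attained whenever $r^2\le dn$, and the condition $r^2=o(dn)$ is necessary over the class of models considered. An example shows that exceptional directions do occur.

Section 2 gives examples and definitions and reviews earlier work. Section 3 develops the general theory, Section 4 treats GMM and M-estimation, and Section 5 concludes. Proofs are in the appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $B_\delta(\theta)$ for a ball. The standard normal density on $\mathbb R^k$ is $\phi_k$, and $D(f\|g)=\int f\log(f/g)$. Models and dimensions may change with $n$. Random functions are jointly measurable. Positive constants $c,C$ may change from line to line.

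## 2 Quasi-posteriors with Many Parameters: Definition and Motivation

### 2.1 Motivation

Empirical work usually reports estimates and intervals one coefficient at a time, so it relies on the marginals of the quasi-posterior. The usual route to these marginals is joint normality, proved by approximating the criterion by a quadratic with error $o_p(1)$. We show that an error of $o_p(d)$ is enough for almost all of them.

**Example 1: *Censored Quantile Regression.*** Let $Y_i=\max(0,X_i'\theta_0+u_i)$ with $P(u_i<0\mid X_i)=\tau$. The criterion of Powell (1986) is
$$L_n(\theta)=-\sum_{i=1}^n\rho_\tau\big(Y_i-\max(0,X_i'\theta)\big),\qquad \rho_\tau(u)=(\tau-1\{u<0\})u .$$
It is neither smooth nor concave.

**Example 2: *Instrumental Quantile Regression.*** Let $Y_i=X_i'\theta_0+u_i$ with $P(u_i\le0\mid Z_i)=\tau$ and $Z_i\in\mathbb R^r$. The GMM criterion is built from
$$m_i(\theta)=\frac{(\tau-1\{Y_i\le X_i'\theta\})Z_i}{\sqrt{\tau(1-\tau)}},\qquad W_n=\Big(\frac1n\sum_{i=1}^nZ_iZ_i'\Big)^{-1}.$$
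It is piecewise constant in $\theta$.

### 2.2 Formal Definitions

Given a criterion $L_n$ and a weight $\pi$ on $\Theta\subset\mathbb R^d$, the quasi-posterior is $p_n(\theta)\propto e^{L_n(\theta)}\pi(\theta)$. Let $J$ be a nonrandom positive definite matrix and $\Delta_n$ a random vector, playing the roles of Hessian and score. Put
$$T_n=\theta_0+J^{-1}\Delta_n/n,\quad x=\sqrt nJ^{1/2}(\theta-\theta_0),\quad y=J^{-1/2}\Delta_n/\sqrt n,\quad h=x-y .$$
Thus $h=\sqrt nJ^{1/2}(\theta-T_n)$. Let $p_n^*$ be the quasi-posterior density of $h$, and define
$$D_n=D(p_n^*\|\phi_d).$$

**Definition 1.** For a $d\times k$ matrix $V$ with orthonormal columns, let $p^*_{n,V}$ be the quasi-posterior density of $V'h$, and set
$$\mathrm{TVM}(V)=\int_{\mathbb R^k}\big(1+|z|^2/k\big)\,\big|p^*_{n,V}(z)-\phi_k(z)\big|\,dz .$$
The *overlap* of a family $V_1,\dots,V_N$ of such matrices is $\lambda=\|N^{-1}\sum_jV_jV_j'\|$.

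For fixed $k$, this is equivalent to the total variation of moments norm of order two used by CH. The standardized version of $k$ linear functionals $B'\theta$ corresponds to $V=J^{-1/2}B(B'J^{-1}B)^{-1/2}$. If $B$ selects $k$ coordinates, then $VV'\le\|J\|J^{-1/2}BB'J^{-1/2}$. Hence the family of all blocks of $k$ coefficients has overlap
$$\lambda\le\|J\|\,\|J^{-1}\|\,k/d.\tag{2.1}$$

### 2.3 Related Literature

For fixed $d$, see CH and Miller (2021). The closest results with growing dimension are those of Belloni and Chernozhukov (2009) and Li and Jiang (2016). They prove joint normality of GMM quasi-posteriors with $r\asymp d$ under $d^4/n\to0$, up to logarithms. For quantile moments, the conditions of Li and Jiang include $d^5\log^2n/n\to0$. Our conditions and theirs are not nested. They allow some regularity constants of order $\sqrt d$ and require covering number bounds, while we require dimension-free constants and sub-Gaussian tails but no covering numbers.

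Chernozhukov, Hansen, Kong and Wang (2025) allow misspecified moments, under growth conditions that include $d^3/n\to0$ up to logarithms. Tang and Yang (2022) obtain joint normal approximations for nonsmooth M-criteria. For smooth likelihoods, Katsevich (2023) reaches $d^2/n\to0$. Nearly linear dimension is known for Gaussian regression, where the criterion is exactly quadratic (Bontemps, 2011). Sáenz and Sur (2026) characterize posterior marginals in high-dimensional generalized linear models by leave-one-out arguments. None of these likelihood results covers Examples 1 and 2.

Several of our tools are borrowed. Lu, Stuart and Weber (2017) use relative entropy in Bernstein–von Mises theorems. The passage from small entropy per coordinate to convergence of marginals is classical (Csiszár, 1984) and is used in mean field theory (Lacker, Mukherjee and Yeung, 2024). Removing one observation from a Gibbs measure is the cavity method (Talagrand, 2011). The contribution here is the entropy bounds for nonconvex, discontinuous criteria, and their sharpness.

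## 3 Large Sample Properties

### 3.1 Assumptions

Write
$$\ell_n(x)=L_n(\theta)-L_n(\theta_0)+\log\frac{\pi(\theta)}{\pi(\theta_0)}=x'y-\tfrac12|x|^2+R_n(x),$$
with $\ell_n=-\infty$ for $\theta\notin\Theta$. The second equality defines the remainder $R_n$.

**ASSUMPTION 1 (*Score*).** $|y|^2=O_p(d)$.

**ASSUMPTION 2 (*Tails*).** For each $\epsilon>0$ there is $K<\infty$ such that
$$\liminf_nP\Big\{\int \exp\big(2\ell_n(x)+|x|^2/K\big)\,dx\le e^{Kd}\Big\}\ge1-\epsilon .$$

**ASSUMPTION 3 (*Expansion*).** For all fixed $M,\gamma>0$,
$$P\Big\{\int_{|x|\le M\sqrt d}e^{\gamma|R_n(x)|}\phi_d(x)\,dx\le e^d\Big\}\to1 .$$

### 3.2 Discussion of Assumptions

These assumptions do not require independent sampling. Assumption 2 holds if $\ell_n(x)\le O_p(d)-c|x|^2$ uniformly in $x$. Assumption 3 holds if $\sup_{|x|\le M\sqrt d}|R_n(x)|=o_p(d)$ for every $M$. Since both are integral conditions, they also permit narrow spikes in the criterion, which uniform conditions exclude.

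**LEMMA 1.** *For fixed $d$, Assumptions 1–4 of CH imply Assumptions 1–3 above, with $J=J_n(\theta_0)$ and $\Delta_n=\Delta_n(\theta_0)$.*

### 3.3 Convergence in the Total Variation of Moments Norm

**THEOREM 1 (*Convergence in Any Dimension*).** *Under Assumptions 1–3,*
$$D_n=o_p(d).$$
*Moreover:*

**i.** *For any families with overlap $\lambda=O(1/d)$, we have $N^{-1}\sum_j\mathrm{TVM}(V_j)\to_p0$.*

**ii.** *For each fixed $k$ there are nonrandom subspaces $\mathcal E_n\subset\mathbb R^d$ of dimension $o(d)$ such that $\mathrm{TVM}(V_n)\to_p0$ for every nonrandom sequence $V_n$ with $k$ orthonormal columns orthogonal to $\mathcal E_n$.*

**iii.** *If $d$ is bounded, then $\int(1+|h|^\alpha)|p_n^*(h)-\phi_d(h)|\,dh\to_p0$ for every $\alpha\ge0$.*

Part iii and Lemma 1 give Theorem 1 of CH. Parts i and ii follow from the entropy bound through the next lemma, which needs no assumptions on the criterion.

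**LEMMA 2.** **i.** *With an absolute constant $C$,*
$$\frac1N\sum_{j=1}^N\mathrm{TVM}(V_j)\le C\big(\sqrt{\lambda D_n}+\lambda D_n\big).$$

**ii.** *If $D_n=o_p(s_n)$ for positive numbers $s_n$, then the convergence in Theorem 1.ii holds with $\dim\mathcal E_n\le ks_n$.*

### 3.4 Limit Results for Point Estimates and Confidence Intervals

Let $\hat\theta$ be the quasi-posterior mean. Let $c_j(\alpha)$ and $\hat\sigma_j$ be the quasi-posterior $\alpha$-quantile and standard deviation of $\theta_j$. Put $\sigma_j^2=(J^{-1})_{jj}/n$, and let $z_\alpha$ be the standard normal quantile.

**THEOREM 2 (*LTEs and Inference*).** *Suppose $D_n=o_p(d)$ and $\|J\|\|J^{-1}\|=O(1)$. Fix $\alpha\in(0,1)$.*

**i.** $n|J^{1/2}(\hat\theta-T_n)|^2\le2D_n=o_p(d)$.

**ii.** *For every $\epsilon>0$, all but $o_p(d)$ indices $j$ satisfy*
$$|c_j(\alpha)-T_{nj}-z_\alpha\sigma_j|\le\epsilon\sigma_j,\qquad|\hat\sigma_j/\sigma_j-1|\le\epsilon .$$

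**iii.** *If the distribution functions of $(T_{nj}-\theta_{0j})/\sigma_j$ converge to the standard normal one uniformly in $j$, then*
$$\frac1d\sum_{j=1}^d\Big|P\{c_j(\alpha/2)\le\theta_{0j}\le c_j(1-\alpha/2)\}-(1-\alpha)\Big|\to0 .$$

The hypothesis in part iii is a scalar central limit theorem combined with the generalized information equality. Because of the absolute values, the conclusion says that all but $o(d)$ of the intervals have asymptotically correct coverage individually.

## 4 Applications to Selected Problems

### 4.1 Generalized Method of Moments

Let $m_i(\cdot)$ be i.i.d. random functions with values in $\mathbb R^r$, and let
$$L_n(\theta)=-\frac n2\,g_n(\theta)'W_n(\theta)g_n(\theta),\qquad g_n(\theta)=\frac1n\sum_{i=1}^nm_i(\theta),$$
with $W_n(\theta)$ positive semidefinite. A nonrandom limiting weight $W(\theta)$ can be absorbed by replacing $m_i(\theta)$ with $W(\theta)^{1/2}m_i(\theta)$, so we take the limit to be $I_r$. Write $\mu(\theta)=Em_i(\theta)$ and $\Sigma(\theta,\tilde\theta)=\mathrm{Cov}(m_i(\theta),m_i(\tilde\theta))$.

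**ASSUMPTION 4 (*Moments*).** For a constant $K\ge1$, an $r\times d$ matrix $G$ with $\|G\|\le K$, and all $\theta,\tilde\theta\in\Theta$:

**i.** $B_{1/K}(\theta_0)\subset\Theta\subset B_K(\theta_0)$ and $|\log(\pi(\theta)/\pi(\theta_0))|\le Kr|\theta-\theta_0|$;

**ii.** $|\mu(\theta)|\ge|\theta-\theta_0|/K$ and $|\mu(\theta)-G(\theta-\theta_0)|\le K|\theta-\theta_0|^2$;

**iii.** $\|\Sigma(\theta,\tilde\theta)-\Sigma(\theta_0,\theta_0)\|\le K(|\theta-\theta_0|+|\tilde\theta-\theta_0|)$;

**iv.** $E\exp\{v'(m_i(\theta)-\mu(\theta))\}\le\exp(K|v|^2)$ for all $v\in\mathbb R^r$.

Condition iii accommodates both Lipschitz moment functions and moment functions with jumps. Set
$$J=G'G,\qquad\Delta_n=-nG'g_n(\theta_0),\qquad\beta_n=r\sqrt{d/n}+r^2/n .$$

**THEOREM 3 (*Entropy Bound for GMM*).** *Under Assumption 4 there are $c,C>0$, depending only on $K$, such that the following hold for $d\le r\le cn$.*

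**a.** *If $W_n=I_r$, then $ED_n\le C\beta_n$.*

**b.** *If $W_n$ does not depend on $\theta$, $\|W_n-I_r\|=O_p(\sqrt{r/n})$ and $r=o(n)$, then $D_n=O_p(\beta_n)$.*

**c.** *If $\sup_\theta\|W_n(\theta)-I_r\|=o_p(1)$, then $D_n=O_p(\beta_n)+o_p(r)$.*

The weights in b and c may be computed from the same sample. In cases a and b, Lemma 2 and (2.1) give the following.

- If $r^2=o(dn)$, then $D_n=o_p(d)$, so the conclusions of Theorem 1.i–ii and Theorem 2.i–ii hold. The average TVM distance over single coefficients is $O_p\big((r^2/(dn))^{1/4}\big)$.
- If also $\Sigma(\theta_0,\theta_0)=I_r$, the Berry–Esseen theorem verifies the hypothesis of Theorem 2.iii.
- If $k^2r^2=o(dn)$, the average TVM distance over blocks of $k$ coefficients vanishes. With $k=d$, this is joint normality under $r^2d=o(n)$.

In case c, $D_n=o_p(d)$ whenever $r=O(d)$ and $d=o(n)$. For fixed $d$, the condition $r^2=o(dn)$ is the familiar restriction on the number of moments; compare Donald, Imbens and Newey (2003).

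**Example 2 Continued.** Normalize $EZ_iZ_i'=I_r$, and write $t=\theta-\theta_0$. Impose Assumption 4.i and the identification condition $|\mu(\theta)|\ge|t|/K$. Suppose that $\|v'Z_i\|_{\psi_2}$ and $E(v'X_i)^4$ are bounded over unit vectors $v$. Suppose also that the density $f(\cdot\mid X_i,Z_i)$ of $u_i$ is bounded and Lipschitz. All bounds are uniform in $n$.

Take $G=-E[f(0\mid X_i,Z_i)Z_iX_i']/\sqrt{\tau(1-\tau)}$. For unit vectors $v,w$, Hölder's inequality gives
$$|v'(\mu(\theta)-Gt)|\le CE|v'Z_i|(X_i't)^2\le C|t|^2,$$
$$E|v'Z_i||w'Z_i|1\{|u_i|\le|X_i't|\}\le CE|v'Z_i||w'Z_i||X_i't|\le C|t| .$$
These bounds imply ii and iii, and iv holds because the indicator is bounded. Also $\Sigma(\theta_0,\theta_0)=I_r$, and $\|W_n-I_r\|=O_p(\sqrt{r/n})$ for $r=o(n)$ (Vershynin, 2012, Theorem 5.39). Thus, if $r^2=o(dn)$, all but $o(d)$ of the quasi-posterior intervals are asymptotically valid.

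### 4.2 Sharpness

Let $p^*_{n,j}$ denote the quasi-posterior density of $h_j$.

**THEOREM 4 (*Lower Bound*).** *There are absolute constants $K,c,n_0$ with the following property. For all $n\ge n_0$ and $1\le d\le r\le n$, some model satisfies Assumption 4, has a flat $\pi$, $J=I_d$ and $W_n=\Sigma(\theta_0,\theta_0)=I_r$, and obeys*
$$\frac1d\sum_{j=1}^dE\Big(\int|p^*_{n,j}-\phi_1|\Big)^2\ge c\min\Big\{1,\frac r{\sqrt{dn}}\Big\}.$$

By Pinsker's inequality and (A.3) below, the left side is at most $2ED_n/d$. Hence Theorem 3.a has the exact worst-case order when $r^2\le dn$. Since each integral is at most 2, the conclusion of Theorem 1.i holds throughout this class of models *if and only if* $r^2=o(dn)$.

**Remark (Exceptional coefficients).** One cannot replace "almost all coefficients" by "all coefficients". Let $r=2d$ and $\sqrt n\ll d\ll n$. Take a flat prior on the unit ball, $W_n=I_r$, $G'G=I_d$, and
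$$m_i(\theta)=(1+\theta_1)\xi_i+G\theta,\qquad\xi_i\sim\mathcal N(0,I_r).$$
Assumption 4 holds with $\theta_0=0$. Put $U=n^{-1/2}\sum_i\xi_i$, $U_\perp=(I_r-GG')U$ and $\hat G=G+Ue_1'/\sqrt n$, where $e_1$ is the first unit vector. Up to a negligible truncation, $h$ is normal with variance $(\hat G'\hat G)^{-1}=I_d+o_p(1)$ and mean
$$-(\hat G'\hat G)^{-1}\big(e_1|U_\perp|^2+y_1\hat G'U\big)/\sqrt n .$$
The first coordinate of this mean is $-(1+o_p(1))d/\sqrt n\to_p-\infty$, whereas $y_1=O_p(1)$. The interval for $\theta_1$ therefore has coverage tending to zero.

### 4.3 M-estimation

Let $L_n(\theta)=\sum_im_i(\theta)$, where the $m_i$ are now i.i.d. real continuous functions. Write $t=\theta-\theta_0$ and $M(\theta)=E[m_i(\theta)-m_i(\theta_0)]$.

**Proposition 1 (*M-problems*).** *Let Assumption 4.i hold with $r=d$, and let the eigenvalues of $J$ lie in $[1/K,K]$. Suppose the following hold on $\Theta$, with the terms $o(|t|^2)$ uniform in $n$ as $t\to0$:*

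**i.** *$M(\theta)\le-|t|^2/K$ and $M(\theta)=-t'Jt/2+o(|t|^2)$;*

**ii.** *$\|m_i(\theta)-m_i(\tilde\theta)\|_{\psi_2}\le K|\theta-\tilde\theta|$;*

**iii.** *$E(m_i(\theta)-m_i(\theta_0)-\dot m_i't)^2=o(|t|^2)$ for a centered score $\dot m_i$ with $\|v'\dot m_i\|_{\psi_2}\le K|v|$.*

*If $d=o(n)$, then Assumptions 1–3 hold with $\Delta_n=\sum_i\dot m_i$.*

**Example 1 Continued.** Suppose $\|v'X_i\|_{\psi_2}\le K|v|$ and $P\{\min(|u_i|,|X_i'\theta_0|)\le s\}\le Ks$ for $s>0$. Condition ii holds because the loss is Lipschitz in $X_i'\theta$. With $\dot m_i=(\tau-1\{u_i<0\})1\{X_i'\theta_0>0\}X_i$, the remainder in iii is bounded in absolute value by
$$2|X_i't|\,1\{\min(|u_i|,|X_i'\theta_0|)\le|X_i't|\}.$$
The event here has probability at most $K|t|^{1/2}+P\{|X_i't|>|t|^{1/2}\}$, which tends to zero. So iii follows by Cauchy–Schwarz. Under Assumption 4.i and the population condition i, Theorem 1 thus applies to Powell's criterion for every $d=o(n)$.

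## 5 Conclusion

Laplace type estimation remains valid for almost all coefficients when $d=o(n)$, even for nonconvex and discontinuous criteria. For GMM the exact condition is $r^2=o(dn)$. Sharpness is proved over the class in Assumption 4, not for each model in it. The results do not identify the exceptional directions, and they do not address the mixing time of MCMC.

## A Appendix of Proofs

### A.1 Preliminaries and Proof of Lemma 2

For densities $f,f_0$ and a function $g$, the Donsker–Varadhan inequality states that
$$\int gf\le D(f\|f_0)+\log\int e^gf_0 .\tag{A.1}$$
Taking $f_0=\phi_d$, with $g$ linear or $g=|h|^2/4$, gives
$$\Big|\int hf\Big|^2\le2D(f\|\phi_d),\qquad\int|h|^2f\le4D(f\|\phi_d)+2d.\tag{A.2}$$

We also use the entropy form of the geometric Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009; Lehec, 2013). Let $V_j$ have $k_j$ orthonormal columns, and let $f_{V_j}$ be the corresponding marginal of $f$. If $c_j\ge0$ and $\sum_jc_jV_jV_j'=I_d$, then
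$$\sum_jc_jD(f_{V_j}\|\phi_{k_j})\le D(f\|\phi_d).\tag{A.3}$$
The same holds when $\sum_jc_jV_jV_j'\le I_d$, since the difference is a nonnegative combination of rank-one projections.

Next let $f$ be a density on $\mathbb R^k$, $D=D(f\|\phi_k)$, and $g=(1+|z|^2/k)\,\mathrm{sign}(f-\phi_k)$. Under $\phi_k$, the centered log moment generating function of $g$ is at most $Ct^2$ for $0<t\le1/4$, uniformly in $k$. By (A.1), $\int g(f-\phi_k)\le D/t+Ct$. The choice $t=\min(1/4,\sqrt D)$ gives the weighted Pinsker inequality of Bolley and Villani (2005),
$$\int(1+|z|^2/k)|f-\phi_k|\le C(\sqrt D+D).\tag{A.4}$$

Part i of the lemma follows from (A.4), Jensen's inequality, and (A.3) with $c_j=1/(N\lambda)$.

For part ii, choose positive $\epsilon_n\to0$ such that $\mathcal A_n=\{D_n\le\epsilon_ns_n\}$ has probability tending to one. Call $V$ *bad* if $E[1_{\mathcal A_n}D(p^*_{n,V}\|\phi_k)]>\epsilon_n$. Take a maximal collection of bad matrices with mutually orthogonal ranges. By (A.3) it has at most $s_n$ members. Let $\mathcal E_n$ be the sum of their ranges. By maximality, no $V$ orthogonal to $\mathcal E_n$ is bad. Markov's inequality and (A.4) finish the proof. $\blacksquare$

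### A.2 Proof of Lemma 1

CH's Assumption 4.ii–iii gives $y=O_p(1)$ and $|x|^2\asymp n|\theta-\theta_0|^2$. By their Assumption 4.iv, for each $\epsilon>0$ there is $\delta>0$ with the following property. With probability at least $1-2\epsilon$ for large $n$, their remainder is bounded in absolute value by $\epsilon(1+n|\theta-\theta_0|^2)$ on $B_\delta(\theta_0)$.

The point $\theta_0$ is interior, and $\log\pi$ is continuous on the compact set $\Theta$. Hence $\sup_{|x|\le M}|R_n|\to_p0$ for every $M$, which gives Assumption 3.

For small $\epsilon$, the same bound gives $\ell_n(x)\le C+2|y|^2-|x|^2/8$ on $B_\delta(\theta_0)$. Outside this ball, their identification condition gives $\ell_n\le C-cn$ with probability tending to one. Since $|x|^2\le Cn$ on $\Theta$, Assumption 2 follows. $\blacksquare$

### A.3 Proof of Theorem 1

Fix $\epsilon>0$. Choose $K\ge1$ so that, with probability at least $1-\epsilon$ for large $n$, both $|y|^2\le Kd$ and the event in Assumption 2 hold. Fix $M^2\ge2(K+1)$ and $\gamma\ge K+4$, and work also on the event in Assumption 3. Constants below depend on $K$ but not on $M$ or $\gamma$.

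Let $B=\{|x|\le M\sqrt d\}$ and $q(x)=\phi_d(x-y)$. The quasi-posterior density of $x$ is $p=qe^{R_n}/\mathcal Z$, where $\mathcal Z=\int qe^{R_n}$ is finite by Assumption 2 and Cauchy–Schwarz. By (A.1), every density $f$ satisfies
$$\gamma\int_B|R_n|f\le D(f\|\phi_d)+2d.\tag{A.5}$$

**Part 1 (Normalizing constant).** We have $q(B^c)\le(K+1)/M^2\le1/2$ and $D(q\|\phi_d)\le Kd/2$. Jensen's inequality on $B$ and (A.5) give
$$-\log\mathcal Z\le-\log q(B)+2\int_B|R_n|q\le\frac{2(K+1)}{M^2}+\frac{(K+4)d}\gamma\le2d.\tag{A.6}$$

**Part 2 (Tails).** Since $qe^{R_n}\le e^{\ell_n}$, (A.6) gives $p\le e^{\ell_n+2d}$. Hence $\int p^2e^{|x|^2/K}\le e^{(K+4)d}$.

Put $F=\log^+p+|x|^2+d$ and $c=1/(4K)$. Then
$$\int pe^{cF}\le e^d\int(p+p^2)e^{c|x|^2}\le e^{Cd},$$
where we used $\int pe^{c|x|^2}\le(\int p^2e^{4c|x|^2})^{1/2}(\int e^{-2c|x|^2})^{1/2}$. Jensen's inequality gives $\int pe^{cF/d}\le e^C$, so
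$$\int pF^k\le C_kd^k\quad\text{for every }k\ge1.\tag{A.7}$$
In particular, $D(p\|\phi_d)\le\int pF\le Cd$.

**Part 3 (Conclusion).** On $B$ use $\log(p/q)=R_n-\log\mathcal Z$. On $B^c$ use
$$\log(p/q)\le F+|y|^2\le(K+1)F\le\frac{(K+1)F^2}{M^2d}.$$
Then (A.5)–(A.7) give $D_n\le Cd(\gamma^{-1}+M^{-2})$. Since $M$ and $\gamma$ can be taken arbitrarily large and $\epsilon$ arbitrarily small, $D_n=o_p(d)$.

Parts i and ii follow from Lemma 2, because $D_n=o_p(d)$ implies $D_n=o_p(s_n)$ for some $s_n=o(d)$. If $d$ is bounded, Pinsker's inequality gives $\int|p_n^*-\phi_d|\to_p0$, and (A.7) gives $\int|h|^{2\alpha}p_n^*=O_p(1)$. Part iii follows by Cauchy–Schwarz. $\blacksquare$

### A.4 Proof of Theorem 2

Part i is (A.2).

For part ii, write $(\theta_j-T_{nj})/\sigma_j=v_j'h$ with $|v_j|=1$. Both inequalities hold once $\mathrm{TVM}(v_j)$ is below a threshold depending only on $\alpha$ and $\epsilon$. By Lemma 2.i and (2.1), only $o_p(d)$ indices exceed that threshold.

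For part iii, let $b_j$ be the probability that the quantile inequality fails at level $\alpha/2$ or $1-\alpha/2$. Bounded convergence gives $d^{-1}\sum_jb_j\to0$. The coverage of the $j$th interval lies, up to $b_j$, between the two probabilities
$$P\{|T_{nj}-\theta_{0j}|/\sigma_j\le z_{1-\alpha/2}\pm\epsilon\}.$$
Let $n\to\infty$ and then $\epsilon\to0$. $\blacksquare$

### A.5 Proof of Theorem 3

Constants depend only on $K$. The singular values of $G$ lie in $[1/K,K]$. After an affine change of parameter and an increase of $K$, we may assume $\theta_0=0$ and $G'G=I_d$. Then $x=\sqrt n\theta$ ranges over $\mathcal X=\sqrt n\Theta$. Since $d\le n$, this set contains the cube $\mathcal C=[-1/K,1/K]^d$. Define
$$a_i(x)=\frac{m_i(\theta)-\mu(\theta)}{\sqrt n},\qquad\delta_i(x)=a_i(x)-a_i(0),$$
$$b(x)=\sqrt n\mu(\theta)-Gx,\qquad\varpi(x)=\log\frac{\pi(\theta)}{\pi(0)} .$$

For a subset $I\subset\{1,\dots,n\}$, shown as a subscript only when needed, put
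$$U=\sum_{i\in I}a_i(0),\quad\nu=\sum_{i\in I}\delta_i(x),\quad A=U+Gx,\quad\zeta=b+\nu,\quad S=A+\zeta,$$
$$y=-G'U,\qquad q(x)=\phi_d(x-y)\propto e^{-|A|^2/2},\qquad H=\sqrt r+|x|+|U|+|U+\nu| .$$
For the full sample, $S=\sqrt ng_n(\theta)$. Since $|b|\le K|x||\theta|\le K^2|x|$, the vectors $A,\nu,\zeta,S$ all have norm at most $CH$.

For a constant $\kappa\in(0,1]$ chosen in Part 1, set
$$R=-A'\zeta-\tfrac12|\zeta|^2+\varpi,\qquad\Phi=(1+\kappa)R+\kappa|\zeta|^2,\qquad Q_t=-\tfrac12|A|^2+t\Phi .$$
For $t\in\{0,1\}$, let $\langle\cdot\rangle_{I,t}$ denote the average under the density proportional to $e^{Q_t}$ on $\mathcal X$. The case $t=0$ is the truncated normal approximation. The case $t=1$ slightly exaggerates the remainder, which provides the slack used in Part 4.

**Part 1 (A coarse moment bound).** We show that, uniformly in $I$ and $t$,
$$E\langle e^{cH^2/r}\rangle_{I,t}\le C.\tag{A.8}$$

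Put $N(x)=U+\nu(x)=\sum_{i\in I}a_i(x)$. Condition iv gives $Ee^{v'N(x)}\le e^{K|v|^2}$. Integrating over Gaussian $v$ yields $s\in(0,1/2]$ such that $Ee^{4s|N(x)|^2}\le e^r$ for all $x$. This includes $U=N(0)$.

By condition ii,
$$\tfrac12|S|^2\ge\frac{s|x|^2}{2K^2}-s|N|^2,\qquad\tfrac12|A|^2\ge\frac{s|x|^2}2-s|U|^2 .$$
Also $Q_1=-\frac12|S|^2-\kappa A'\zeta+\frac\kappa2|\zeta|^2+(1+\kappa)\varpi$ and $|\varpi|\le K^2r$. Hence $Q_t\ge-CH^2$. For sufficiently small constants $\kappa$ and $c_1$, now fixed, we also have
$$Q_t+c_1H^2\le-c_1|x|^2+2s(|U|^2+|N|^2)+Cr .$$
Therefore $X_1=\int_{\mathcal X}e^{Q_t+c_1H^2}$ satisfies $EX_1\le e^{Cr}$.

Let $X_2$ be the average of $H^2$ over $\mathcal C$. Jensen's inequality gives $\int_{\mathcal X}e^{Q_t}\ge e^{-CX_2}$. The measures are thus well defined almost surely, and $\langle e^{c_1H^2}\rangle\le X_1e^{CX_2}$. Take $u=c_2/r$ with $c_2$ small. By Jensen and Cauchy–Schwarz,
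$$E\langle e^{uc_1H^2}\rangle\le(EX_1)^u\,\sup_{x\in\mathcal C}\big(Ee^{2uCH(x)^2}\big)^{1/2}\le C,$$
because $|x|^2\le r$ on $\mathcal C$. This proves (A.8).

**Part 2 (Removing one observation).** Let
$$\eta^2=\max_{I,t}E\langle|\theta|^2\rangle_{I,t}\le K^2 .$$
We show that, uniformly in $I$ and $t$,
$$|E\langle R\rangle_{I,t}|+E\langle|\zeta|^2\rangle_{I,t}\le Cr(\eta+r/n).\tag{A.9}$$

Fix $i\in I$ and let $I^-=I\setminus\{i\}$. The function $Q_t$ is a quadratic form in $(A,\zeta)$ plus a nonrandom term. Adding observation $i$ adds $(a_i(0),\delta_i(x))$ to $(A,\zeta)$. Hence $\chi=Q_{I,t}-Q_{I^-,t}$ equals $\chi_1+\chi_2$, where
$$\chi_1(x)=u(x)'a_i(0)+v(x)'a_i(x),\qquad|\chi_2(x)|\le C\big(|a_i(0)|^2+|a_i(x)|^2\big).$$
Here $u,v$ depend only on the observations in $I^-$, and $|u|+|v|\le CH_{I^-}$. For any integrable $f$,
$$\langle f\rangle_{I,t}=\langle f\omega\rangle_{I^-,t},\qquad\omega(x)=e^{\chi(x)}/\langle e^\chi\rangle_{I^-,t}.$$

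Given the data, draw $x$ and $\tilde x$ independently from the $(I^-,t)$ measure. Observation $i$ is independent of these draws and of the other observations. Let $E$ and $\|\cdot\|_k$ now refer to this joint law. Let $E_i$ integrate over observation $i$ only, and $\tilde E$ over $\tilde x$ only.

Condition iv gives $E_ie^{k|\chi_1|}\le2\exp(Ck^2H_{I^-}^2/n)$ for all $k>0$, and $E_i\exp(cn|a_i|^2/r)\le C$. Combine these with (A.8). If $r/n$ is below a small constant, then
$$\|\chi_1(x)\|_{16}+\|a_i(x)\|_{32}+\|a_i(0)\|_{32}\le C\sqrt{r/n},\qquad\|e^{|\chi(x)|}\|_{16}\le C .$$

Put $z=\chi(x)-\chi(\tilde x)$, so that $\omega(x)=1/\tilde Ee^{-z}$. Jensen's inequality and $1/a\ge2-a$ give
$$2-\tilde Ee^{-z}\le\omega(x)\le\tilde Ee^z .$$
Therefore $|\omega-1-\tilde Ez|\le\tilde E[z^2e^{|z|}]$, and so
$$\omega=1+\chi_1(x)-\tilde E\chi_1(\tilde x)+\omega_2,\qquad\|\omega_2\|_4\le Cr/n,\qquad\|\omega-1\|_4\le C\sqrt{r/n}.\tag{A.10}$$

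By condition iii, for any two points of $\mathcal X$,
$$n\|E_i\delta_i(x)a_i(\tilde x)'\|=\|\Sigma(\theta,\tilde\theta)-\Sigma(0,\tilde\theta)\|\le2K(|\theta|+|\tilde\theta|).\tag{A.11}$$
Taking the second point equal to $x$ and to $0$ also gives $n\|E_i\delta_i\delta_i'\|\le C|\theta|$. Now decompose
$$A_I'\nu_I=\sum_{i\in I}\delta_i'\big(A_{I\setminus\{i\}}+a_i(0)\big),\qquad|\nu_I|^2=\sum_{i\in I}\delta_i'\big(\nu_{I\setminus\{i\}}+\delta_i\big).$$
There are two kinds of terms.

*Terms $f=\delta_i'B$ with $B\in\{A_{I^-},\nu_{I^-}\}$.* Here $E_if=0$. We have $\|H_{I^-}\|_4^2\le Cr$ and $\|\theta\|_2\le\eta$. By (A.11) and Hölder's inequality,
$$\|f\|_2^2+|Ef\chi_1(x)|+|Ef\chi_1(\tilde x)|\le Cr\eta/n .$$
Thus (A.10) gives
$$|Ef\omega|\le C\,\frac rn\Big(\eta+\sqrt{r\eta/n}\Big).\tag{A.12}$$

*Terms $f=\delta_i'B$ with $B\in\{a_i(0),\delta_i\}$.* Taking traces in (A.11) gives $|Ef|+\|\delta_i\|_2^2\le Cr\eta/n$. Also $|Ef(\omega-1)|\le\|\delta_i\|_2\|B\|_4\|\omega-1\|_4$. So (A.12) holds again.

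Summing over $i$ and using $2\sqrt{r\eta/n}\le\eta+r/n$, we obtain
$$|E\langle A'\nu\rangle_{I,t}|+E\langle|\nu|^2\rangle_{I,t}\le Cr(\eta+r/n).$$
Finally, $|A'b|+|b|^2+|\varpi|\le CH^2|\theta|$, whose expected average is at most $Cr\eta$ by (A.8). This proves (A.9).

**Part 3 (Solving for $\eta$).** Put $\Lambda=-\log q(\mathcal X)$. Markov's inequality gives $q(\mathcal X^c)\le K^2(d+|y|^2)/n$. Integration over $\mathcal C$ gives $\Lambda\le C(d+|y|^2)$. Use the first bound when it is at most $1/2$, and the second otherwise. In both cases $\Lambda\le C(d+|y|^2)^2/n$. As $y$ is sub-Gaussian in $\mathbb R^d$,
$$E\Lambda\le Cd^2/n\le Cr^2/n .$$

Let $\mathcal Z=\int_{\mathcal X}qe^\Phi$. The $(I,0)$ measure has relative entropy $\Lambda$ with respect to $q$. The $(I,1)$ measure has relative entropy $\langle\Phi\rangle_{I,1}-\log\mathcal Z$. Jensen's inequality and nonnegativity of relative entropy give
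$$\langle\Phi\rangle_{I,0}-\Lambda\le\log\mathcal Z\le\langle\Phi\rangle_{I,1}.\tag{A.13}$$
By (A.9), both relative entropies therefore have expectation at most $Cr(\eta+r/n)$. Now (A.2) and $E|y|^2\le Cd$ imply
$$n\eta^2\le Cd+Cr(\eta+r/n).$$
Hence $\eta\le C(\sqrt{d/n}+r/n)$, and the right side of (A.9) is at most $C\beta_n$.

From here on, $I$ is the full sample and is omitted. Define
$$\Xi=\frac{\log\mathcal Z}{1+\kappa}-\langle R\rangle_0+\Lambda .$$
The two sides of (A.13) give
$$\Xi\ge\frac\kappa{1+\kappa}\big(\Lambda+\langle|\zeta|^2\rangle_0\big)\ge0,\qquad E\Xi\le C\beta_n.\tag{A.14}$$

**Part 4 (The quasi-posterior).** Let $w=\sup_\theta\|W_n(\theta)-I_r\|$, and work on $\{w\le1/2\}$. The quasi-posterior density of $x$ is $p\propto qe^{R+\Upsilon}$ on $\mathcal X$, where
$$\Upsilon=-\tfrac12S'(W_n(\theta)-I_r)S+\tfrac12U'(W_n(0)-I_r)U .$$
Write $\langle\cdot\rangle_p$ for averages under $p$. Those below are finite, because $\mathcal X$ is bounded and $p$ is at most a multiple of $e^{-|S|^2/4}$. Jensen's inequality and (A.1) give, respectively,
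$$D_n\le\langle R+\Upsilon\rangle_p-\langle R+\Upsilon\rangle_0+\Lambda,\qquad(1+\kappa)\langle R\rangle_p+\kappa\langle|\zeta|^2\rangle_p\le D_n+\log\mathcal Z .$$
Eliminating $\langle R\rangle_p$ yields
$$\frac\kappa{1+\kappa}\big(D_n+\langle|\zeta|^2\rangle_p\big)\le\Xi+\langle|\Upsilon|\rangle_p+\langle|\Upsilon|\rangle_0.\tag{A.15}$$
If $W_n=I_r$, then $\Upsilon=0$, and part a follows from (A.14).

In general,
$$|\Upsilon|\le w\big(|U||S-U|+|S-U|^2\big)+\bar w|U|^2,$$
where $\bar w=0$ if $W_n$ does not depend on $\theta$, and $\bar w=w$ otherwise. Put
$$Y=D_n+\langle|\zeta|^2\rangle_p+\Lambda+\langle|\zeta|^2\rangle_0,\qquad\bar d=d+|y|^2 .$$
Since $S-U=Gx+\zeta$, (A.2) bounds the average of $|S-U|^2$ under either measure by $C(\bar d+Y)$. Then (A.14) and (A.15) give
$$Y\le C\Big\{\Xi+w|U|\sqrt{\bar d+Y}+w(\bar d+Y)+\bar w|U|^2\Big\}.$$
When $w$ is below a small constant, the terms in $Y$ can be absorbed on the left. This leaves
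$$D_n\le Y\le C\Big\{\Xi+w|U|\sqrt{\bar d}+w\bar d+(w^2+\bar w)|U|^2\Big\}.$$
Parts b and c follow from $\Xi=O_p(\beta_n)$, $|U|^2=O_p(r)$ and $\bar d=O_p(d)$. $\blacksquare$

### A.6 Proof of Theorem 4

Put $\varrho=r/\sqrt{dn}$. First suppose $\varrho\le\varrho_0$, a small absolute constant. Note that $\sqrt{d/n}\le\varrho$ and $r/n\le\varrho^2$.

**Part 1 (The model).** Let $\Theta$ be the unit ball, $\theta_0=0$, $G'G=I_d$, and
$$m_i(\theta)=\xi_i+G\theta+\Gamma_iF(\theta),\qquad F(\theta)=\theta/|\theta|^{1/2},\quad F(0)=0 .$$
The entries of $\xi_i\in\mathbb R^r$ and $\Gamma_i\in\mathbb R^{r\times d}$ are independent standard normal variables. Then $\mu(\theta)=G\theta$ and $\Sigma(\theta,\tilde\theta)=(1+F(\theta)'F(\tilde\theta))I_r$, so Assumption 4 holds with an absolute $K$. Theorem 3 gives $ED_n\le Cd\varrho$.

With $\sigma=n^{-1/4}$ we have $S(x)=U+Gx+\sigma\Gamma F(x)$, where $U$ and $\Gamma$ have independent standard normal entries. Put $U_\perp=(I_r-GG')U$, so that $A(x)=U+Gx=U_\perp+Gh$.

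Let $\psi$ apply $\tanh$ to each coordinate, and let $s$ be the quasi-posterior mean of $\psi(h)$. Since $|s_j|\le\int|p^*_{n,j}-\phi_1|$, it suffices to prove $E|s|^2\ge cd\varrho$.

Talagrand's (1996) inequality states that the squared quadratic Wasserstein distance from $f$ to $\phi_d$ is at most $2D(f\|\phi_d)$. Given the data, we may therefore couple a quasi-posterior draw $\tilde x$ with a draw $x$ from $q$ so that
$$E|\tilde x-x|^2\le Cd\varrho .$$
Here $h=x-y$ is standard normal and independent of the data. Put $\tilde h=\tilde x-y$.

**Part 2 (Integration by parts).** Define
$$B=\Gamma'U_\perp+G'\Gamma y,\qquad\Psi(S,x)=(U_\perp'S)F(x)+(y'F(x))G'S .$$
Then $E|B|^2\le2dr$. The derivative $\partial s_j/\partial\Gamma_{kl}$ equals $-\sigma$ times the quasi-posterior covariance of $\tanh h_j$ and $S_kF_l$. Gaussian integration by parts in $\Gamma$ therefore gives
$$-E[s'B]=\sigma E\big[(\psi(\tilde h)-s)'\tilde\Psi\big],\qquad\tilde\Psi=\Psi(S(\tilde x),\tilde x).\tag{A.16}$$

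We compare $\tilde\Psi$ with
$$\Psi_0=\Psi(A(x),x)=|U_\perp|^2F(x)+(y'F(x))h .$$
The map $F$ is $\frac12$-Hölder with an absolute constant, so
$$|\tilde\Psi-\Psi_0|\le C|U|\Big(|\tilde x-x||\tilde x|^{1/2}+\sigma\|\Gamma\||\tilde x|+|A(x)||\tilde x-x|^{1/2}\Big).$$
The $L^4$ norms of $|U|$, $\|\Gamma\|$ and $|A(x)|$ are at most $C\sqrt r$, and $\|\tilde x\|_2\le C\sqrt d$. Hölder's inequality gives $E|\tilde\Psi-\Psi_0|\le Crd^{1/4}\varrho^{1/4}$. Moreover,
$$|\psi(\tilde h)-s|\le2\sqrt d,\qquad\|\Psi_0\|_2\le Crd^{1/4},\qquad\|\psi(\tilde h)-s-\psi(h)\|_2\le C\sqrt{d\varrho}.$$
The last bound holds because $s$ is the conditional mean of $\psi(\tilde h)-\psi(h)$ given the data. Consequently,
$$\big|E(\psi(\tilde h)-s)'\tilde\Psi-E\psi(h)'\Psi_0\big|\le Crd^{3/4}\varrho^{1/4}.\tag{A.17}$$

**Part 3 (The Gaussian term).** The vectors $U_\perp,y,h$ are independent, and $x=y+h$. Thus $E[\tanh h_j\mid x]=\bar\psi(x_j)$ for a fixed odd, strictly increasing, bounded function $\bar\psi$. Also $\operatorname{div}F=(d-\frac12)|x|^{-1/2}$. Integrating by parts in $y$,
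$$E\psi(h)'\Psi_0=(r-d)\,E\frac{\sum_jx_j\bar\psi(x_j)}{|x|^{1/2}}+\Big(d-\frac12\Big)E\frac{\sum_jh_j\tanh h_j}{|x|^{1/2}} .$$
Each numerator $X$ is nonnegative, with $EX\ge cd$ and $\|X\|_2\le Cd$. By Cauchy–Schwarz,
$$E[X|x|^{-1/2}]\ge\frac{(EX)^2}{E[X|x|^{1/2}]}\ge cd^{3/4}.$$
Hence $E\psi(h)'\Psi_0\ge crd^{3/4}$. For small $\varrho_0$, (A.16) and (A.17) give $|E[s'B]|\ge c\sigma rd^{3/4}$. Therefore
$$E|s|^2\ge\frac{(E[s'B])^2}{E|B|^2}\ge cr\sqrt{d/n}=cd\varrho .$$

**Part 4 (The case $\varrho>\varrho_0$).** Let $n\ge\varrho_0^{-2}$. If $d\le\varrho_0^2n$, put $d_1=d$ and $r_1=\lfloor\varrho_0\sqrt{dn}\rfloor$. Otherwise put $d_1=r_1=\lfloor\varrho_0^2n\rfloor$. In both cases,
$$r_1\ge d_1\ge\varrho_0^2d/2,\qquad r-r_1\ge d-d_1\ge0,\qquad r_1/\sqrt{d_1n}\in[\varrho_0/2,\varrho_0].$$
Use the model of Part 1 for $d_1$ parameters and $r_1$ moments. For the remaining parameters and moments, use an independent model of the same form with $\Gamma_i=0$. Let $\Theta$ be the product of the two unit balls. Assumption 4 still holds, and the quasi-posterior factorizes. The first $d_1$ coordinates give a constant lower bound. $\blacksquare$

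### A.7 Proof of Proposition 1

Assumption 1 follows from $E|y|^2\le Cd$.

The process $\mathbb G(x)=L_n(\theta)-L_n(\theta_0)-nM(\theta)$ satisfies $\|\mathbb G(x)-\mathbb G(\tilde x)\|_{\psi_2}\le C|x-\tilde x|$. Dudley's inequality (Vershynin, 2018, Section 8.1) gives $E\sup_{|x|\le a}|\mathbb G(x)|\le Ca\sqrt d$ for every $a>0$. Summing over the radii $a=2^j\sqrt d$,
$$E\sup_x\frac{|\mathbb G(x)|}{(\sqrt d+|x|)^{3/2}}\le Cd^{1/4}.$$
By Young's inequality, condition i and the bound on $\pi$, we get $\ell_n(x)\le O_p(d)-c|x|^2$ uniformly in $x$. This gives Assumption 2.

Now let $|x|\le M\sqrt d$. Then $|t|^2=O(d/n)=o(1)$, and $\theta\in\Theta$ for large $n$. Let $\tilde m_i$ be the centered version of $m_i(\theta)-m_i(\theta_0)-\dot m_i't$. Uniformly on this ball, $R_n(x)=\sum_i\tilde m_i+o(d)$. For fixed $\gamma$, conditions ii and iii give
$$Ee^{\pm\gamma\tilde m_i}\le1+\gamma^2\|\tilde m_i\|_2\,\|\tilde m_ie^{\gamma|\tilde m_i|}\|_2=1+o(d/n).$$
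Thus $Ee^{\gamma|R_n(x)|}\le2e^{o(d)}$ uniformly on the ball. For each fixed integer $k\ge2$, the inequalities of Jensen and Markov give
$$P\Big\{\int_{|x|\le M\sqrt d}e^{\gamma|R_n|}\phi_d>e^d\Big\}\le e^{-kd}\int_{|x|\le M\sqrt d}Ee^{k\gamma|R_n|}\phi_d\le2e^{-(k-1)}$$
for large $n$. Letting $k\to\infty$ proves Assumption 3. $\blacksquare$
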